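\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}
\title{The Capacity of Single-Receiver C-RAN Downlinks is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud Radio Access Network (C-RAN) downlinks with one receiver, also known as multiple access diamond channels, are considered. It is proved that no algorithm approximates their capacity to within a fixed number of bits. This holds for symmetric discrete memoryless networks with any fixed number $M\ge2$ of relays, and for multi-antenna Gaussian networks with two relays. The alphabet sizes and the numbers of antennas are part of the input. Hence neither class has a computable single-letter capacity formula. The proof rests on lower and upper bounds for weakly dependent relay signals that match to leading order, uniformly in the block length. The bounds lead to a matrix optimization that encodes the halting problem through the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
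\end{abstract}

\section{Introduction}
In a C-RAN downlink, a central encoder reaches $M$ relays over noiseless links of finite capacity, and the relays transmit over a noisy channel. With one receiver, the second hop is a multiple access channel (MAC). This is among the simplest relay networks: there is one message, and the relays have nothing to decode. The encoder faces a single trade-off. Dependent relay signals use the MAC better, but they waste link capacity.

For two relays, Traskov and Kramer \cite{TK} gave a multi-letter capacity formula. Later work sought computable bounds. Lower bounds based on Marton's coding and upper bounds based on Ozarow's technique were derived in \cite{KLC,SK} for two relays, and by Saeedi Bidokhti, Kramer and Shamai \cite{SKS} for symmetric networks with $M$ relays; see also \cite{DSS}. These bounds meet for the two-relay binary adder MAC, and for scalar Gaussian MACs in certain ranges of the link capacities. For Gaussian networks, approximations are known whose gap grows with the network size \cite{GHK}. The capacity for a general MAC has remained open.

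We show that computable bounds cannot close the gap in general. For every fixed $M\ge2$, no algorithm approximates the capacity of all discrete memoryless networks that are symmetric in the sense of \cite{SKS}, whatever fixed error is allowed (Theorem~\ref{th:sym}). The same is true of two-relay Gaussian networks with equal powers, equal link capacities and arbitrary rational channel matrices (Theorem~\ref{th:gauss}). Both statements concern one algorithm for a class with unbounded alphabets or numbers of antennas. They do not cover the scalar Gaussian network.

Uncomputability is known for other networks, beginning with network coding \cite{Li}. The closest work is by Wydaeghe \cite{Wy}. He uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to build Gaussian networks with many relays, in which signals must occupy orthogonal subspaces of long blocks. The idea of turning quantum strategies into signal subspaces is his. His paper also reviews recent results for small discrete networks, including Peng's result on the one-relay channel. Those models have a noisy channel into the relay or several independent messages, and ours has neither. Marton's bound for the broadcast channel was recently shown to be suboptimal \cite{HLL}.

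Our reduction uses the fact that an amount $\iota$ of dependence between MAC inputs can buy a gain of order $\sqrt\iota$ \cite{NEL}. We determine this gain for a family of Gaussian problems. It depends on how the relays divide the signal space of a long block between them, and the best division cannot be computed. The main step is a converse showing that non-Gaussian codes do no better to leading order.

Section~\ref{sec:pre} gives the model and an auxiliary problem. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the auxiliary problem from below and above, and Section~\ref{sec:halt} shows that it is uncomputable. Sections~\ref{sec:gauss} and~\ref{sec:sym} embed it in Gaussian and in symmetric C-RANs.

\section{Preliminaries and Problem Setup}\label{sec:pre}
\subsection{Notation}
Logarithms are natural, and $h_2$ is the binary entropy function. We put $\M=\{1,\dots,M\}$ and, as in \cite{SKS}, write
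$I(X_\M)=\sum_m I(X_m;X_1,\dots,X_{m-1})$ for the total correlation. The symbols $Z,Z',Z_1,\dots$ denote standard Gaussian vectors that are independent of all earlier variables.

For random vectors in $\mathbb R^N$ we put $\langle A,B\rangle=\E[A^TB]/N$ and $\|A\|^2=\langle A,A\rangle$. We write $\bar I,\bar h,\bar D$ for mutual information, differential entropy and divergence divided by $N$. Matrices are bold, $\tau$ is the trace divided by the dimension, and $\|\bA\|_\tau^2=\tau(\bA^*\bA)$. A $d\times d$ matrix acts on $\mathbb R^{nd}$ letter by letter, and we keep the same symbol for this action. Constants in $O(\cdot)$ can be computed from the data fixed so far and \emph{never depend on the block length}. For matrices, $O(\cdot)$ refers to the operator norm unless another norm is named.

We use three standard facts, also in their conditional forms.
\begin{itemize}
\item[(F1)] If $\gamma=\mathcal N(0,\Sg)$ with $0\prec\Sg\preceq c\bI$, then
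$W_2^2(p,\gamma)\le 2cD(p\|\gamma)\le c^2\,\E_p|\nabla\log(p/\gamma)|^2$, where $W_2$ is the quadratic Wasserstein distance \cite{Tal,Gross}.
\item[(F2)] $\bar I(A;A+Z)\ge\frac12\|A-\E[A|A+Z]\|^2$. This follows from the I-MMSE relation \cite{GSV} and the monotonicity of the MMSE.
\item[(F3)] Multiplying the noise variance by $1-t$ raises $\bar I(A;A+\sigma Z)$ by at most $-\frac12\log(1-t)$. Moreover, if $\|A-A'\|\le t\sigma$ and $t\le\frac12$, then $|\bar h(A+\sigma Z)-\bar h(A'+\sigma Z)|\le2t$ (cf.\ \cite{PW}).
\end{itemize}
The first part of (F3) holds because noise increases entropy. For the second part, split the noise into parts of variance $(1-t)\sigma^2$ and $t\sigma^2$, and add them to $A$ and $A'-A$, respectively. The latter observation carries at most $t/2$ nats per dimension.

\subsection{Model}
The encoder maps a uniform message of $nR$ nats to $M$ indices of $nC$ nats each. Relay $m$ maps its index to a word $X_m^n$. The receiver decodes from the output $Y^n$ of a memoryless MAC. The capacity $C^{(M)}$ is the supremum of the rates $R$ for which the error probability can be made to vanish. We consider two classes.
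\begin{itemize}
\item \emph{Symmetric networks} \cite[Definition~1]{SKS}: the alphabets are finite, the relays have the same input alphabet, and $p(y|x_1,\dots,x_M)$ is invariant under permutations of the inputs.
\item \emph{Gaussian networks}: $M=2$ and $Y=\mathbf H_1X_1+\mathbf H_2X_2+Z$, with real vector inputs that satisfy $\frac1n\sum_i\E|X_{m,i}|^2\le P$.
\end{itemize}
The network is given to an algorithm by rational data. Note that $t$ parallel copies of a network, with $C$ and $P$ multiplied by $t$, form a network of the same class with capacity $tC^{(M)}$. \emph{An algorithm with a fixed additive error therefore yields algorithms with arbitrarily small error.}

Every reliable sequence of codes satisfies \cite[Appendix~C]{SKS}
\begin{equation}\label{eq:conv}
nR\le nMC-I(X_\M^n)+o(n),\qquad nR\le I(X_\M^n;Y^n)+o(n).
\end{equation}
For a symmetric network and an exchangeable input distribution, the rate
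\begin{equation}\label{eq:marton}
\min\{MC-I(X_\M),\ I(X_\M;Y)\}
\end{equation}
is achievable \cite[Theorem~1]{SKS}. For $M=2$ and any $A$ such that $A-(X_1,X_2)-Y$ is a Markov chain, the minimum of
\begin{equation}\label{eq:sk}
\begin{gathered}
2C-I(X_1;X_2|A),\qquad C+I(X_1;Y|X_2,A),\qquad C+I(X_2;Y|X_1,A),\\
C+\tfrac12\big[I(X_\M;Y|A)-I(X_1;X_2|A)\big],\qquad I(X_\M;Y)
\end{gathered}
\end{equation}
is achievable \cite[Theorem~1 and Section~V]{SK}. We apply \eqref{eq:marton} and \eqref{eq:sk} to blocks of letters.

\subsection{An Auxiliary Problem}
Fix a rational $\alpha>0$ and a rational $d\times d$ matrix $\Th$ with $\Th+\Th^T\succ0$. Let $U$ and $V$ be random vectors in $\mathbb R^N$, $N=nd$, with finite second moments. For $0<\rho<1$ put
\[
G=U+V+\rho Z,\qquad \delta=\bar D\big(p_G\|\mathcal N(0,\bI)\big),\qquad \iota=\bar I(U;V),
\]
and
\begin{equation}\label{eq:f}
f(U,V)=\rho\langle U,\Th V\rangle-\frac{\rho^2}{4}\big(\|\Th^TU\|^2+\|\Th V\|^2\big)-\iota-\alpha\delta .
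\end{equation}
The first term rewards correlation. The last two charge for dependence and for an output that is not white Gaussian. For $N\times N$ matrices $0\preceq\bK\preceq\bI$ define
\begin{align}
g(\bK)&=\tfrac12\tau\big((\bI-\bK)\Th\bK\Th^T\big)-\tfrac14\tau\big((\bI-\bK)\Th\Th^T\big)-\tfrac14\tau\big(\bK\Th^T\Th\big)\nonumber\\
&=-\tfrac18\big[\tau(\Th\Th^T)+\tau(\bJ\Th\bJ\Th^T)\big],\qquad \bJ=\bI-2\bK.\label{eq:g}
\end{align}
The supremum of $g$ over $n$ and $\bK$ is $g^*=-\frac18[\tau(\Th\Th^T)+\psi(\Th)]$, where
\begin{equation}\label{eq:psi}
\psi(\Th)=\inf_{n\ge1}\ \min_{-\bI\preceq\bJ\preceq\bI}\ \tau(\bJ\Th\bJ\Th^T)
\end{equation}
and $\bJ$ is real symmetric of size $nd$.

\section{A Lower Bound}\label{sec:lower}
The two signals divide the white covariance into the parts $\bI-\bK$ and $\bK$, and they are weakly correlated.

\begin{theorem}\label{th:lower}
Let $\rho$ be below a computable threshold. For every $n$ and every $0\preceq\bK\preceq\bI$, there is a zero-mean jointly Gaussian pair $(U,V)$ with covariance matrix $O(1)$ such that $f(U,V)\ge\rho^2g(\bK)-O(\rho^3)$.
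\end{theorem}

\begin{proof}
Put $\bB=(\bI-\bK)^{1/2}\Th\bK^{1/2}$. Let $A_1,A_2$ be jointly Gaussian standard vectors with $\E[A_1A_2^T]=\rho\bB$. Set $U_0=(\bI-\bK)^{1/2}A_1$ and $V_0=\bK^{1/2}A_2$. Their cross-covariance is $O(\rho)$, and $U_0+V_0$ has covariance $\Sg=\bI+O(\rho)$. Obtain $U,V$ by multiplying $U_0,V_0$ by $\sqrt{1-\rho^2}\,\Sg^{-1/2}=\bI+O(\rho)$. Then $\delta=0$ and
\[
\iota\le-\tfrac12\tau\big(\log(\bI-\rho^2\bB\bB^T)\big)=\tfrac{\rho^2}{2}\tau(\bB\bB^T)+O(\rho^4),\qquad
\langle U,\Th V\rangle=\rho\,\tau(\bB\bB^T)+O(\rho^2).
\]
The covariances of $U$ and $V$ are $\bI-\bK+O(\rho)$ and $\bK+O(\rho)$. Substitution into \eqref{eq:f} gives the claim.
\end{proof}

\section{An Upper Bound}\label{sec:upper}
\begin{theorem}\label{th:upper}
Given $\Th$, $\alpha$ and a rational $\epsilon>0$, one can compute $\rho_0>0$ such that
\[
f(U,V)\le\rho^2(g^*+\epsilon)
\]
for all $\rho\le\rho_0$, all $n$ and all pairs $(U,V)$.
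\end{theorem}

\begin{remark}
The threshold $\rho_0$ does not depend on $n$. Thus Theorem~\ref{th:upper} cannot be obtained from a Taylor expansion at a fixed block length.
\end{remark}

\begin{proof}[Proof Outline]
A good pair has $\iota=O(\rho^2)$. Draw $k$ conditionally independent copies of $V$ given $U$, where $k\rho^2$ is a small constant. They reveal at most $k\iota$ nats per dimension about $U$. We show that their normalized sum is close to the output of a Gaussian channel with input $\sqrt k\,\E[V|U]$, uniformly in $n$. The noise covariance $\bK$ depends on $U$, but it is nearly determined by side information of small rate. Given this side information, (F2) bounds the correlation of $U$ and $V$ with the sharp constant. Finally, $G$ is nearly white, so $U$ has covariance close to $\bI-\bK$. Appendices~\ref{ap:upper} and~\ref{ap:clt} contain the full proof.
\end{proof}

\section{A Halting Problem}\label{sec:halt}
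For even $d$, let $\Om=\operatorname{diag}(\bI_{d/2},-\bI_{d/2})$. The following result is proved in Appendix~\ref{ap:halt}.

\begin{theorem}\label{th:halt}
From a Turing machine one can compute rationals $\psi_0<\psi_1$ and a rational matrix $\Th$ of even size, with $\Th+\Th^T\succ0$ and $\Om\Th\Om=\Th^T$, such that $\psi(\Th)<\psi_0$ if the machine halts and $\psi(\Th)\ge\psi_1$ otherwise.
\end{theorem}

\begin{remark}
If $\Th$ is symmetric and positive definite, then $\psi(\Th)=0$. The difficulty comes from the skew part of $\Th$, which is absent for scalar signals.
\end{remark}

We now restate the three theorems as a channel problem. For a quadratic form $q$ on $\mathbb R^d\times\mathbb R^d$ and $n$-letter inputs, put
\begin{equation}\label{eq:F}
F(U,V)=\frac1n\big[\alpha I(U,V;U+V+Z)-I(U;V)\big]-\bar q .
\end{equation}
Here and below, a bar on a cost function denotes its expectation averaged over the letters.

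\begin{corollary}\label{cor:gap}
Fix a rational $\alpha>0$. From a Turing machine one can compute rationals $\Lambda$ and $\epsilon>0$, and a rational positive definite form $q$ with
\begin{equation}\label{eq:mirror}
q(\Om v,\Om u)=q(u,v),
\end{equation}
such that the following holds. If the machine halts, then $F(U,V)\ge\Lambda+\epsilon$ for some $n$ and some zero-mean jointly Gaussian pair with covariance matrix $O(1)$. Otherwise $F(U,V)\le\Lambda$ for all $n$ and all pairs with finite second moments.
\end{corollary}

\begin{proof}
Take $\Th$ from Theorem~\ref{th:halt}, a small rational $\rho$, and
\[
q(u,v)=\rho^2\Big[\frac\alpha2|u+v|^2-\rho\,u^T\Th v+\frac{\rho^2}4\big(|\Th^Tu|^2+|\Th v|^2\big)\Big].
\]
Since $-u^T\Th v=v^T\Th v-(u+v)^T\Th v$, this form is positive definite for small $\rho$. The identity $\Om\Th\Om=\Th^T$ gives \eqref{eq:mirror}. From $\bar I(U,V;G)=\frac12\|G\|^2-\frac12-\log\rho-\delta$ we get
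\[
F(U/\rho,V/\rho)=d\,f(U,V)+d\alpha\Big(\frac{\rho^2-1}2-\log\rho\Big).
\]
By Theorems~\ref{th:lower}--\ref{th:halt}, we can compute a $\rho$ for which the two cases are separated by $d\rho^2(\psi_1-\psi_0)/16$. Choose $\Lambda$ and $\Lambda+\epsilon$ within this gap.
\end{proof}

\section{The Gaussian C-RAN}\label{sec:gauss}
\begin{theorem}\label{th:gauss}
Fix $b>0$. No algorithm takes rational $\mathbf H_1,\mathbf H_2,P,C$, with matrices of arbitrary size, and always returns a number within $b$ of the capacity $C^{(2)}$.
\end{theorem}

\begin{proof}
Take $q,\Lambda,\epsilon$ from Corollary~\ref{cor:gap} with $\alpha=1$. We build a network that operates close to full cooperation, where the loss from that point is proportional to $\bar q$.

\subsubsection{The channel}
The inputs are $X_1=(B_1,U)$ and $X_2=(B_2,V)$, with all four parts in $\mathbb R^d$. Choose a rational $L>5$ with $-\frac d2\log(1-5/L)\le\epsilon/3$. Put $\Delta=B_1-B_2$ and
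\[
w=\tfrac12|\Delta|^2+|U|^2+|V|^2,\qquad q'=q(U,V)+L|\Delta-U+V|^2 .
\]
Both forms are positive definite in $(\Delta,U,V)$. Choose a rational $\theta>0$ with $\theta w\le q'\le w/\theta$, and let $\xi>0$ be a small rational. A rational positive semidefinite form is a sum of squares of rational linear forms. So there is a rational $\mathbf H'$ with $|\mathbf H'(\Delta,U,V)|^2=2\xi(w-\theta q')$. The receiver sees $Y=(Y_0,Y_1)$, where
\[
Y_0=B_1+B_2+Z,\qquad Y_1=\mathbf H'(\Delta,U,V)+Z'.
\]
Set $P=d(1/\xi-1)/4$ and $R_0=\frac d2\log(1/\xi)$, and define
\[
\Gamma(C)=2C^{(2)}-2C-\frac{1+\xi/\theta}{\xi\theta}\big(R_0-C^{(2)}\big).
\]
Below, all variables are $n$-letter blocks and $X=(X_1,X_2)$.

\subsubsection{The machine does not halt}
We first show that every input distribution satisfies
\begin{equation}\label{eq:common}
\tfrac1n\big[I(X;Y_0)-I(X_1;X_2)\big]\le\Lambda+\epsilon/3+\bar q'.
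\end{equation}
Put $A_1=B_1-U$, $A_2=B_2-V$, $E=A_2-A_1$ and $t=5/(2L)$. Then $Y_0$ can be written as the sum of
\[
\tilde A=2A_1+\sqrt t\,Z_1,\qquad \tilde E=E+\sqrt t\,Z_2,\qquad \tilde Y=U+V+\sqrt{1-2t}\,Z_3 .
\]
We have
\begin{align*}
I(X;Y_0)&\le I(X;\tilde A)+I(X;\tilde E)+I(U,V;\tilde Y|\tilde A),\\
I(X_1;X_2)=I(X_1,\tilde A;X_2)&\ge I(X_2;\tilde A)+I(U;V|\tilde A).
\end{align*}
Since $A_2$ is a function of $X_2$,
\[
I(X;\tilde A)-I(X_2;\tilde A)+I(X;\tilde E)=I(X_1;\tilde A|X_2)+I(X;\tilde E)\le\frac{4+1}{2t}\E|E|^2=L\,\E|E|^2.
\]
Apply (F3) and Corollary~\ref{cor:gap} for each value of $\tilde A$. This gives \eqref{eq:common}.

The total power of a letter is $\frac12|B_1+B_2|^2+w$. Hence
\[
\tfrac1nI(X;Y_0)\le\tfrac d2\log\big(1/\xi-2\bar w/d\big)\le R_0-\xi\bar w,\qquad \tfrac1nI(X;Y_1)\le\xi(\bar w-\theta\bar q').
\]
Use $I(X;Y)\le I(X;Y_0)+I(X;Y_1)$ in \eqref{eq:conv}. Together with \eqref{eq:common}, this gives
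\[
R\le R_0-\xi\theta\bar q'+o(1),\qquad 2R\le2C+\Lambda+\epsilon/3+(1+\xi/\theta)\bar q'+o(1).
\]
Eliminating $\bar q'$ shows that $\Gamma(C)\le\Lambda+\epsilon/3$ for all $C$.

\subsubsection{The machine halts}
Take the Gaussian pair of Corollary~\ref{cor:gap} and append an independent copy of $(\Om V,\Om U)$. This does not change $F$, and now $\E|U|^2=\E|V|^2$. Put $B_1=U+A$ and $B_2=V+A$. Here $A$ is independent white Gaussian, with the variance that makes both power constraints tight. Then $q'=q$.

The covariance of $Y_0$ is $\bI/\xi+O(1)$, with trace $n(d/\xi-2\bar w)$. The signal in $Y_1$ has covariance $O(\xi)$, and its cross-covariance with $Y_0$ is $O(\sqrt\xi)$. Conditioning on $Y_0$ therefore changes its covariance by $O(\xi^2)$. Expanding the logarithms gives
\[
R:=\tfrac1nI(X;Y)=(R_0-\xi\bar w)+\xi(\bar w-\theta\bar q)+O(\xi^2)=R_0-\xi\theta\bar q+O(\xi^2).
\]
Choose $C$ so that $2n(R-C)=I(X;Y|A)-I(U;V)$. Per letter, the last two terms of \eqref{eq:sk} then equal $R$, and the first is at least $R$.

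By \eqref{eq:mirror}, the received signal energy is invariant under exchanging the relays and applying $\Om$ to each part of the input. The input law is invariant as well, up to the order of the letters. So the second and third terms of \eqref{eq:sk} are equal. Their average exceeds the fourth term by $\frac12I(X_1;X_2|Y,A)\ge0$. Thus $C^{(2)}\ge R$.

Since $I(X;Y|A)\ge I(U,V;U+V+Z)$, we have $2R-2C\ge F(U,V)+\bar q$. It follows that
\[
\Gamma(C)\ge F(U,V)-O(\xi)\ge\Lambda+2\epsilon/3
\]
for a computable choice of $\xi$.

\subsubsection{Conclusion}
We have $\Gamma(C)\le2R_0-2C$. Also, raising $C$ by $s$ lowers $\Gamma$ by at most $2s$. The two cases are therefore distinguished by approximating $C^{(2)}$ on a computable finite grid of rational values of $C$. An algorithm as in the theorem would decide the halting problem.
\end{proof}

\section{The Symmetric C-RAN}\label{sec:sym}
\begin{theorem}\label{th:sym}
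Fix $M\ge2$ and $b>0$. No algorithm takes a symmetric network with $M$ relays, arbitrary finite alphabets, rational transition probabilities and rational $C$, and always returns a number within $b$ of $C^{(M)}$.
\end{theorem}

\begin{proof}
Take $q,\Lambda,\epsilon$ from Corollary~\ref{cor:gap} with $\alpha=1/M$, and put $\gamma=\epsilon/10$.

\subsubsection{A multi-letter formula}
Repeat any $n$-letter input distribution many times independently, and apply one uniformly random permutation to the relay indices. The result is exchangeable. The permutation leaves the output information unchanged and raises the total correlation by at most $M\log M!$. Thus \eqref{eq:conv} and \eqref{eq:marton} give
\begin{equation}\label{eq:multi}
C^{(M)}=\sup_n\max_{p}\frac1n\min\big\{nMC-I(X_\M^n),\ I(X_\M^n;Y^n)\big\}.
\end{equation}
For each $p$ we can choose $C$ to equate the two terms. Therefore
\begin{equation}\label{eq:lagr}
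\sup_{C\ge0}\big[(1+\alpha)C^{(M)}-MC\big]=\Lambda^*:=\sup_n\max_p\frac1n\big[\alpha I(X_\M^n;Y^n)-I(X_\M^n)\big].
\end{equation}
The capacity is nondecreasing in $C$ and constant once $C$ exceeds the logarithm of the input alphabet size. So it suffices to show that $\Lambda^*$ cannot be approximated.

\subsubsection{Quantization}
Round each coordinate of the Gaussian pair in Corollary~\ref{cor:gap} to the grid $\{j/s:|j|\le s^2\}$. The mean square error per coordinate is $O(s^{-2})$, and $I(U;V)$ does not increase. By (F3), we can compute a finite $\Om$-invariant grid $\mathcal F\subset\mathbb Q^d$ such that, if the machine halts, some $\mathcal F$-valued pair has $F\ge\Lambda+\epsilon-\gamma$.

Next, let $[\,\cdot\,]$ be a finite quantizer of $\mathbb R^d$. For any input law, quantizing the output $U+V+Z$ loses at most
\[
\max_{x\in\mathcal F+\mathcal F}\Big[\tfrac12|x|^2-D\big(p_{[x+Z]}\|p_{[Z]}\big)\Big]
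\]
nats per letter. To see this, bound the lost information by the divergence from the law of the noise conditioned on its cell. The bound is computable and tends to zero along refining dyadic quantizers. Changing the transition probabilities by $t$ in total variation changes the information per letter by $O(h_2(t)+t)$. Hence we can compute a finite rational channel $p_0(y|u+v)$ whose mutual information is within $\gamma$ per letter of $I(U,V;U+V+Z)$, for all $n$ and all $\mathcal F$-valued pairs.

\subsubsection{The channel}
Choose a rational $\lambda>\max_{\mathcal F\times\mathcal F}q$ with $3e^{-\lambda-\Lambda}\le\gamma$. Choose an integer $K$ such that $\ell=\lceil\log K\rceil$ satisfies $\lambda/(\alpha\ell)\le\frac12$, $h_2(\lambda/(\alpha\ell))\le\gamma$ and $\lambda/\ell\le\gamma$. The inputs are
\[
X_m=(T_m,S_m,B_m)\in\{+,-,0\}\times\mathcal F\times\mathbb Z_K .
\]
Call a letter \emph{regular} if exactly one label $T_m$ is $+$ and exactly one is $-$. The output $Y=(Y_0,Y_1)$ has conditionally independent parts.
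\begin{itemize}
\item For a regular letter, let $u$ and $v$ be the symbols $S_m$ of the relays labeled $+$ and $-$. Draw $Y_0$ from $p_0(\cdot|u+v)$ and put $c=q(u,v)$. For any other letter, let $Y_0$ be a fixed symbol and put $c=\lambda$.
\item Let $Y_1=\sum_mB_m\bmod K$ with probability $(\lambda-c)/(\alpha\ell)$, and let $Y_1$ be an erasure otherwise.
\end{itemize}
This MAC is symmetric and rational.

\subsubsection{The machine halts}
Let relay 1 send $(+,U,B_1)$ with $B_1$ independent, uniform and i.i.d. Let relay 2 send $(-,V,0)$, and let the other relays send $(0,0,0)$. The total correlation is $I(U;V)$. The output $Y_1$ adds at least $\lambda-\bar q-\gamma$ to \eqref{eq:lagr}. Hence $\Lambda^*\ge\lambda+\Lambda+\epsilon-3\gamma$.

\subsubsection{The machine does not halt}
Consider any $n$-letter input and omit the superscripts $n$. We have $\alpha H(Y_1)\le n(\lambda-\bar c+\gamma)$. Let $\pi$ be the expected fraction of irregular letters. In a regular letter, each label is determined by the others. By Fano's inequality,
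\[
I(T_\M)\ge I(T_m;T_{\M\setminus\{m\}})\ge H(T_m)-n\big(h_2(\pi)+\pi\log3\big).
\]
Average over $m$ and use $\frac1M\sum_mH(T_m)\ge\alpha H(T_\M)$. Since $I(X_\M)\ge I(T_\M)+I(X_\M|T_\M)$, we obtain
\begin{equation}\label{eq:labels}
\alpha I(X_\M;Y_0)-I(X_\M)\le\alpha I(X_\M;Y_0|T_\M)-I(X_\M|T_\M)+n\big(h_2(\pi)+\pi\log3\big).
\end{equation}

Now condition on the value of $T_\M$. Assign each regular letter to the larger index of its two active relays. On the letters assigned to $m$, let $V^{(m)}$ list the symbols of relay $m$ and let $U^{(m)}$ list those of its partners. Multiply both by $\Om$ wherever relay $m$ has label $+$. By \eqref{eq:mirror}, the cost of these letters is $q$ evaluated at $(U^{(m)},V^{(m)})$.

The vector $U^{(m)}$ is a function of $X_1,\dots,X_{m-1}$. So the total correlation is at least $\sum_mI(U^{(m)};V^{(m)})$. The information in $Y_0$ is at most the sum of the informations in the groups of letters. Applying Corollary~\ref{cor:gap} to each group gives
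\[
\tfrac1n\big[\alpha I(X_\M;Y_0|T_\M)-I(X_\M|T_\M)\big]-\bar c\le(1-\pi)(\Lambda+\gamma)-\pi\lambda .
\]
Combine this with \eqref{eq:labels} and maximize over $\pi$:
\[
\Lambda^*\le\lambda+\Lambda+2\gamma+\log\big(1+3e^{-\lambda-\Lambda}\big)\le\lambda+\Lambda+3\gamma .
\]
The two cases differ by at least $4\gamma$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:bounds}
Fix $M\ge2$ and $b>0$, and consider symmetric networks with rational data.
\begin{enumerate}
\item Let a block length $n$ be computed from the network by any algorithm. On some network, the $n$-letter term in \eqref{eq:multi} is more than $b$ below capacity.
\item Let an upper bound on $C^{(M)}$ be the infimum of a sequence that can be computed from the network. On some network, it is more than $b$ above capacity.
\end{enumerate}
\end{corollary}

\begin{proof}
Each term in \eqref{eq:multi} is computable, so 1) follows from Theorem~\ref{th:sym}. If 2) failed, we could run the upper sequence and the terms of \eqref{eq:multi} until they were within $b+1$ of each other.
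\end{proof}

\begin{remark}
Part 2) covers the upper bound of \cite[Theorem~2]{SKS}, even with unbounded alphabets for its auxiliary channel. By continuity and compactness, that bound is the infimum of the computable bounds obtained by restricting its minimization to finite sets of rational auxiliary channels.
\end{remark}

\section{Concluding Remarks}
We showed that the capacity of single-receiver C-RAN downlinks cannot be approximated by an algorithm. Two relays suffice, both for symmetric finite channels and for multi-antenna Gaussian channels. Marton's coding over blocks approaches the capacity of symmetric networks, but the block length that it needs has no computable bound. Computable capacity formulas must therefore use special features of the MAC, as those of \cite{KLC,SK,SKS} do.

Our proof leaves two questions open. It does not apply to the scalar Gaussian C-RAN, and it does not give one fixed network whose capacity is a noncomputable number.

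\appendices
\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
Since $g^*\ge-O(1)$, we may assume that $f(U,V)\ge-O(\rho^2)$. Put $e=\delta+\iota$, which is then finite.

\subsubsection{A priori bounds}
For any $Q$, (F1) gives a standard Gaussian $\tilde G$, independent of $Q$, with
\begin{equation}\label{eq:T}
\|G-\tilde G\|^2\le2\delta+2\bar I(G;Q).
\end{equation}
Put $\hat U=\E[G|U]$ and $\hat V=\E[G|V]$. Redraw $G$ from $U$, or from $V$, conditionally independently of $Q$. Then \eqref{eq:T} shows that, for any $Q$,
\begin{equation}\label{eq:S}
\|\E[\hat U|Q]\|^2\le2\delta+2\bar I(U;Q),\qquad \|\E[\hat V|Q]\|^2\le2\delta+2\bar I(V;Q).
\end{equation}
Let $a=\E[U|V]$ and $b=\E[V|U]$, so that $\hat U=U+b$ and $\hat V=V+a$. Choose $\kappa>0$ with $\Th+\Th^T\succeq2\kappa\bI$. Then
\begin{equation}\label{eq:p}
\langle U,\Th V\rangle=\langle\E[\hat U|V],\Th V\rangle-\langle b,\Th b\rangle\le O(\sqrt e)\,\|V\|-\kappa\|b\|^2 .
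\end{equation}
Here $\|V\|\le\|G\|+\|a\|$ and $\|G\|\le1+\sqrt{2e}$. Averaging \eqref{eq:p} with the same bound for exchanged roles gives
\[
\langle U,\Th V\rangle\le O(\sqrt e+e)-\tfrac\kappa4\big(\|a\|^2+\|b\|^2\big).
\]
On the other hand, $\rho\langle U,\Th V\rangle\ge\min\{1,\alpha\}e-O(\rho^2)$. For small $\rho$ we conclude that
\begin{equation}\label{eq:apriori}
e=O(\rho^2),\qquad \|G\|\le2,\qquad \|U-\hat U\|+\|V-\hat V\|+\|G-\hat U-\hat V\|=O(\sqrt\rho).
\end{equation}
Put $\mu=\E[\hat V|U]$. By \eqref{eq:S}, $\|\mu\|=O(\rho)$. Replacing $V$ by $\hat V$ in the identity in \eqref{eq:p} gives
\begin{equation}\label{eq:pmu}
\langle U,\Th V\rangle\le\langle\hat U,\Th\mu\rangle+O(\rho^{3/2}).
\end{equation}

\subsubsection{Gaussian approximation}
Let $\bK_0=\operatorname{Cov}(\hat V|U)$. Obtain $\bK=\bK(U)$ from $\bK_0$ by lowering all eigenvalues above $1$ to $1$, and let $\mathbf\Pi$ project onto the corresponding eigenvectors. Draw $G'$ from $V$ according to $p_{G|V}$, so that $U-V-G'$ is a Markov chain. Then $\bK_0\preceq\E[G'G'^T|U]$ and $\bar I(G';U)\le\iota$. By \eqref{eq:T} for $G'$ with $Q=U$,
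\begin{equation}\label{eq:trunc}
\E\,\tau(\bK_0-\bK)\le\|\mathbf\Pi G'\|^2-\|\mathbf\Pi\tilde G\|^2=O(\rho).
\end{equation}
Let $V^{(1)},V^{(2)},\dots$ be conditionally independent copies of $V$ given $U$. Let $\hat V^{(j)}$ be the corresponding copies of $\hat V$, and put
\[
S_k=k^{-1/2}\sum_{j=1}^k\big(\hat V^{(j)}-\mu\big).
\]

\begin{lemma}\label{lem:clt}
Given a rational $\omega>0$, one can compute $k_0$ and $\rho_1>0$ with the following property. If $\rho\le\rho_1$ and $k$ is a multiple of $k_0$, then $S_k$ can be coupled with a standard Gaussian $\tilde Z$, independent of $U$, so that $\|S_k-\bK^{1/2}\tilde Z\|\le\omega$.
\end{lemma}

The lemma is proved in Appendix~\ref{ap:clt}. Now fix $\sigma,\eta\in(0,1)$. We write $o(1)$ for terms that can be made smaller than any given number, uniformly in $n$ and $(U,V)$, by a computable choice of first $\omega$ and then $\rho$.

\subsubsection{Side information that determines the covariance}
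Given $U$, draw $Q\sim\mathcal N(0,\bK+\sigma^2\bI)$ independently of all other variables. The vector $k_0^{-1/2}\sum_{j\le k_0}\hat V^{(j)}=S_{k_0}+\sqrt{k_0}\,\mu$ carries at most $k_0\iota$ nats per dimension about $U$. By Lemma~\ref{lem:clt} and (F3),
\[
\bar I(U;Q)\le k_0\iota+o(1)=o(1).
\]
Let $U^*$ be a conditionally independent copy of $U$ given $Q$. Then
\[
\bar I(Q;U^*|U)=\bar I(Q;U|U^*)\le\bar I(U;Q).
\]
So, on average, the law of $Q$ given $(U,U^*)$ has normalized divergence $o(1)$ from each of $\mathcal N(0,\bK(U)+\sigma^2\bI)$ and $\mathcal N(0,\bK(U^*)+\sigma^2\bI)$. By (F1), these two laws have a coupling $(A,A^*)$ with $\|A-A^*\|=o(1)$. Given $(U,U^*)$, the difference of their covariances is
\[
\E[(A-A^*)A^T]+\E[A^*(A-A^*)^T].
\]
Both covariances are at most $2\bI$, so $\E\|\bK(U)-\bK(U^*)\|_\tau^2\le8\|A-A^*\|^2=o(1)$. Put $\hat\bK=\E[\bK|Q]$, which satisfies $0\preceq\hat\bK\preceq\bI$. Then $\E\|\bK-\hat\bK\|_\tau^2=o(1)$. The Powers--St\o rmer inequality \cite{PS} gives
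\begin{equation}\label{eq:pin}
\E\|\bK^{1/2}-\hat\bK^{1/2}\|_\tau^2\le\E\,\tau\big(|\bK-\hat\bK|\big)=o(1).
\end{equation}

\subsubsection{The correlation bound}
Choose a multiple $k$ of $k_0$ with $\eta\le k\rho^2\le2\eta$. Put
\[
\nu=\sqrt k\,\mu,\qquad \Sg=\hat\bK+\sigma^2\bI,\qquad W=\nu+\Sg^{1/2}Z .
\]
Then $\|\nu\|^2=O(\eta)$. Given $Q$, the vector $\nu+S_k=k^{-1/2}\sum_j\hat V^{(j)}$ carries at most $k\iota$ nats per dimension about $U$. By Lemma~\ref{lem:clt} and \eqref{eq:pin}, it is within $o(1)$ of $\nu+\hat\bK^{1/2}\tilde Z$. Thus (F3) gives $\bar I(U;W|Q)\le k\iota+o(1)$.

Let $\hat\nu=\E[\nu|W,Q]$. By (F2) and \eqref{eq:S},
\[
\|\Sg^{-1/2}(\nu-\hat\nu)\|^2\le2k\iota+o(1),\qquad \|\E[\hat U|W,Q]\|^2=O(\eta)+o(1).
\]
Put $\beta=\|\Sg^{1/2}\Th^T\hat U\|$, which is $O(1)$. Then
\begin{align*}
\langle\hat U,\Th\nu\rangle&=\big\langle\Sg^{1/2}\Th^T\hat U,\Sg^{-1/2}(\nu-\hat\nu)\big\rangle+\big\langle\E[\hat U|W,Q],\Th\hat\nu\big\rangle\\
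&\le\beta\sqrt{2k\iota}+O(\eta)+o(1).
\end{align*}
Multiply by $\rho/\sqrt k\le\rho^2/\sqrt\eta$. Using \eqref{eq:pmu} and $\rho\beta\sqrt{2\iota}-\iota\le\rho^2\beta^2/2$, we get
\begin{equation}\label{eq:main}
\rho\langle U,\Th V\rangle-\iota\le\rho^2\big[\beta^2/2+O(\sqrt\eta)+o(1)\big].
\end{equation}

\subsubsection{Second moments}
Let $\bB=O(1)$ be a symmetric matrix that depends only on $Q$. By \eqref{eq:trunc}, $\|\mu\|=O(\rho)$ and \eqref{eq:T},
\begin{gather*}
\langle\hat V,\bB\hat V\rangle=\E\,\tau(\bB\hat\bK)+o(1),\qquad \langle\hat U,\bB\hat V\rangle=\langle\hat U,\bB\mu\rangle=o(1),\\
\langle G,\bB G\rangle=\E\,\tau(\bB)+o(1).
\end{gather*}
With \eqref{eq:apriori}, these imply $\langle\hat U,\bB\hat U\rangle=\E\,\tau(\bB(\bI-\hat\bK))+o(1)$. Apply these identities to $\bB=\Th\Sg\Th^T$, $\Th\Th^T$ and $\Th^T\Th$. Then \eqref{eq:f}, \eqref{eq:g} and \eqref{eq:main} give
\[
f(U,V)\le\rho^2\big[\E\,g(\hat\bK)+O(\sigma^2+\sqrt\eta)+o(1)\big].
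\]
Since $g(\hat\bK)\le g^*$, the theorem follows by choosing $\sigma$ and $\eta$, then $\omega$, and then $\rho_0$.

\section{Proof of Lemma~\ref{lem:clt}}\label{ap:clt}
We use projections of the score, as in Johnson and Barron \cite{JB}. The aim is to show that the score is linear up to a term of small rate; see \cite{ELS} for a related structure theorem. All densities below are conditional on $U$. Fix $\sigma\in(0,1)$, not related to the $\sigma$ of Appendix~\ref{ap:upper}, and integers $L\ge2$ and $T\ge1$.

\subsubsection{A scale at which the score is nearly additive}
For a given $k$, write $S=S_k$ and $Y=S+\sigma Z$. The score of $Y$ is
\[
s=\nabla\log p(Y|U)=-\E[Z|U,Y]/\sigma .
\]
Put $j(k)=\|s\|^2\le\sigma^{-2}$. Take $L$ conditionally independent copies $(S_{(l)},Z_l,Y_l,s_l)$. The vector $L^{-1/2}\sum_lY_l$ is distributed as $S_{Lk}+\sigma Z$, and its score is the conditional expectation of $L^{-1/2}\sum_ls_l$. Hence
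\[
\Big\|\sum_ls_l-\E\Big[\sum_ls_l\,\Big|\,U,\sum_lY_l\Big]\Big\|^2=L\big(j(k)-j(Lk)\big).
\]
For some $k\in\{1,L,\dots,L^{T-1}\}$ the right side is at most $L\xi^2$, where $\xi^2=1/(T\sigma^2)$. Fix this $k$.

\subsubsection{The score is nearly affine in the noise}
Given $(U,S)$, expand $s$ in Hermite polynomials of $Z$:
\[
s=s^{(0)}+\bA Z+s^{(2)},
\]
where $s^{(2)}$ collects the degrees at least two. Let $\bF=\E[ss^T|U]$, so that $0\preceq\bF\preceq\sigma^{-2}\bI$. Then $\E[\bA|U]=\E[sZ^T|U]=-\sigma\bF$. Put $r=(\bA+\sigma\bF)Z+s^{(2)}$.

Let $\mathcal P$ denote conditional expectation given $U$, all $S_{(l)}$, and $\sum_lZ_l$. It maps the linear part of $\sum_lr_l$ to $\frac1L\sum_l(\bA_l+\sigma\bF)\sum_{l'}Z_{l'}$. This vector has norm $\|(\bA+\sigma\bF)Z\|$, because the matrices $\bA_l+\sigma\bF$ are centered and independent given $U$. Each $Z_l$ has correlation $L^{-1/2}$ with $\sum_{l'}Z_{l'}$. So $\mathcal P$ maps $s^{(2)}_l$ to a term of degree at least two and norm at most $\|s^{(2)}\|/L$. Thus $\|\mathcal P\sum_lr_l\|\le\|r\|$, while $\|\sum_lr_l\|^2=L\|r\|^2$.

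The vector $\sum_l(s_l-r_l)$ is fixed by $\mathcal P$, and so is every function of $(U,\sum_lY_l)$. Therefore
\[
(L-1)\|r\|^2\le\Big\|(1-\mathcal P)\sum_lr_l\Big\|^2=\Big\|(1-\mathcal P)\sum_ls_l\Big\|^2\le L\xi^2,
\]
and $\|r\|\le\sqrt2\,\xi$.

\subsubsection{The nonlinear part is small}
The vector $b=s+\bF Y-r=s^{(0)}+\bF S$ is a function of $(U,S)$. By the previous steps, $\sum_lb_l$ is within $3\sqrt L\,\xi$ of a function of $(U,\sum_lY_l)$. Put $W=S_{(1)}+\sigma\sum_lZ_l$. Then $b_1$ is within the same distance of a function of $(U,W,S_{(2)},\dots,S_{(L)})$.

Given $U$, the vectors $S_{(2)},\dots,S_{(L)}$ are independent of $(S_{(1)},W)$. So the best such function depends only on $(U,W)$. Adding $r_1$ back, we get
\[
\|s+\bF Y\|\le4\sqrt L\,\xi+\big\|\E[s_1+\bF Y_1|U,W]\big\|.
\]
Now $\E[s_1|U,W]$ is the score of $W$, which has norm at most $1/(\sigma\sqrt L)$. Also $\|\E[Z_1|U,W]\|\le1/\sqrt L$. Let $V^{(1)},\dots,V^{(k)}$ be the copies that form $S_{(1)}$. By the Cauchy--Schwarz inequality, \eqref{eq:S} and conditional independence,
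\begin{align*}
\|\E[S_{(1)}|U,W]\|^2&\le\sum_j\|\E[\hat V^{(j)}|U,W]\|^2\le2ke+2\sum_j\bar I(V^{(j)};W|U)\\
&\le2ke+2\bar I(S_{(1)};W|U)\le2ke+\frac4{L\sigma^2}.
\end{align*}
Altogether,
\[
\|s+\bF Y\|\le\zeta:=4\sqrt L\,\xi+\frac2{\sigma\sqrt L}+\frac1{\sigma^2}\Big(2L^Te+\frac4{L\sigma^2}\Big)^{1/2}.
\]

\subsubsection{Conclusion}
Put $\Sg_0=\bK_0+\sigma^2\bI$ and $\Sg_1=\bK+\sigma^2\bI\preceq2\bI$. Since $\E[sY^T|U]=-\bI$, the best approximation of $s$ of the form $\bB(U)Y$ is $-\Sg_0^{-1}Y$. Hence $\|s+\Sg_0^{-1}Y\|\le\zeta$. The matrices $\Sg_0$ and $\Sg_1$ commute and differ only where their eigenvalues exceed $1$. So \eqref{eq:trunc} gives
\[
\|(\Sg_1^{-1}-\Sg_0^{-1})Y\|^2\le\E\,\tau(\bK_0-\bK)=O(\rho).
\]
By (F1), $Y$ can be coupled with $\mathcal N(0,\Sg_1)$ within $2\zeta+O(\sqrt\rho)$. Thus $S_k$ can be coupled with $\mathcal N(0,\bK)$ within $2\sigma+2\zeta+O(\sqrt\rho)$. This is at most $\omega$ if we choose $\sigma$, $L$, $T$ and $\rho_1$ in that order.

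Normalized sums of conditionally independent copies of the coupling have the same error, because the differences are centered. The bound therefore holds for every multiple of $k$, and we may take $k_0=L^T$.

\section{Proof of Theorem~\ref{th:halt}}\label{ap:halt}
A \emph{measurement} is a finite family of positive semidefinite matrices that sum to $\bI$. It is \emph{projective} if the matrices are projections. We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} in the following form; see \cite[Section~4]{Wy} for the passage to traces. From a Turing machine one can compute finite sets of questions $x$ and answers $a$, and rational weights $w_{xa,yb}\ge0$, such that the loss
\[
\sum_{x,a,y,b}w_{xa,yb}\,\tau(\bP_{xa}\bP_{yb})
\]
has two properties. If the machine halts, the loss is $0$ for some real projective measurements $(\bP_{xa})_a$ of finite dimension. Otherwise it is at least $\frac12$ for all complex measurements of any finite dimension. Here the question set is the disjoint union of those of the two players. A weight is the probability of the question pair if the answers lose, and it is zero otherwise.

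We pass from this loss to $\psi$ in three steps.

\subsubsection{From measurements to symmetric unitaries}
Let $\bu=\bu^T$ be a complex unitary matrix made of $r\times r$ blocks $\bu_{ij}$ of size $n$. A \emph{test} is a rational linear combination of the numbers $\re\tau(\bu_{ij}\bu_{kl}^*)$. We construct a test $\phi$ whose infimum over $n$ and $\bu$ is at most $0$ if the machine halts, and at least $\frac14$ otherwise. Encoding projections by linear relations among unitaries follows \cite{DJ,MR}.

Let $r$ be one more than twice the number of pairs $(x,a)$. Consider the linear relations
\begin{equation}\label{eq:rel}
\bu=\bu_0\oplus\bigoplus_{x,a}\frac15\begin{bmatrix}3\bu_0&4\bu_{xa}\\4\bu_{xa}&-3\bu_0\end{bmatrix},\qquad \sum_a(\bu_0-\bu_{xa})=2\bu_0\quad\text{for all }x.
\end{equation}
For an arbitrary $\bu$, read $\bu_0$ from its first diagonal block and $\bu_{xa}$ from the indicated upper right blocks. Let $\Delta$ be the sum of the squared $\|\cdot\|_\tau$-errors in \eqref{eq:rel}. Put
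\[
\phi(\bu)=\lambda_1\Delta+\frac14\sum w_{xa,yb}\,\re\tau\big((\bu_0-\bu_{xa})^*(\bu_0-\bu_{yb})\big).
\]
If the machine halts, take $\bu_0=\bI$ and $\bu_{xa}=\bI-2\bP_{xa}$. Then $\bu$ is real, symmetric and orthogonal, and $\phi(\bu)=0$.

Suppose that it does not halt. Up to errors $O(\sqrt\Delta)$ in $\|\cdot\|_\tau$, the identity $\bu^*\bu=\bI$ shows that $\bu_0$ and $\bu_{xa}$ are unitary and that $\bu_0^*\bu_{xa}$ is Hermitian. Up to such errors, the matrices $\bP_{xa}=(\bI-\bu_0^*\bu_{xa})/2$ are therefore projections that sum over $a$ to $\bI$. All these matrices have operator norm $O(1)$.

To obtain exact measurements, first replace $\bP_{xa}$ by $\bP_{xa}^*\bP_{xa}$. Next multiply on both sides by $\mathbf T_x^{-1/2}$, where $\mathbf T_x$ is their sum over $a$ with the eigenvalues below $1$ raised to $1$. Finally, add the positive semidefinite remainder to one of the matrices. Each step changes the matrices by $O(\sqrt\Delta)$ in $\|\cdot\|_\tau$. Hence
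\[
\phi(\bu)\ge\lambda_1\Delta-O(\sqrt\Delta)+\tfrac12\ge\tfrac14
\]
for a computable $\lambda_1$.

\subsubsection{From a test to one symmetric matrix}
For real $r\times r$ matrices acting on the block indices, put $\chi(\bA,\bB)=\re\tau(\bu\bA\bu^*\bB^T)$. Transposition and $\bu=\bu^T$ show that $\chi$ is symmetric. Matrix units $\bA,\bB$ give the numbers $\frac1r\re\tau(\bu_{ij}\bu_{kl}^*)$. By polarization, we can compute rational matrices $\bL_j$ and signs $\varepsilon_j$ with
\[
\phi(\bu)=\sum_{j=1}^s\varepsilon_j\chi(\bL_j,\bL_j).
\]
Form a tree on $t=s+3$ nodes, namely $1,\dots,s$ and three nodes $h_0,h_+,h_-$. Its edges are $h_0h_+$, $h_+h_-$ and $h_0j$ for all $j$. Define a real symmetric matrix $\bS$ with $r\times r$ blocks indexed by the nodes:
\begin{itemize}
\item $\bS_{ab}=\lambda_2\bI$ for each edge $ab$ of the tree;
\item $\bS_{j,h_{\varepsilon_j}}=\bS_{h_{\varepsilon_j},j}^T=\bL_j$ for $j=1,\dots,s$;
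\item $\bS_{aa}=\kappa\bI$, with a rational $\kappa$ so large that $\bS\succ0$.
\end{itemize}
All other blocks are zero. Let $\mathbf v=\bigoplus_a\mathbf v_a$, where each $\mathbf v_a$ is a symmetric unitary of size $rn$. Put $\Delta'=\sum\|\mathbf v_a+\mathbf v_b\|_\tau^2$, summed over the edges. Then
\[
t\re\tau(\mathbf v\bS\mathbf v^*\bS)=t\kappa^2-2\lambda_2^2(t-1)+\lambda_2^2\Delta'+2\sum_j\re\tau\big(\mathbf v_j\bL_j\mathbf v_{h_{\varepsilon_j}}^*\bL_j^T\big).
\]
If $\Delta'=0$, then $\mathbf v_j=\mathbf v_{h_+}=-\mathbf v_{h_-}$, and the last sum is $\phi(\mathbf v_{h_+})$. In general it differs from this value by $O(\sqrt{\Delta'})$, with a constant independent of $\lambda_2$ and $\kappa$. Consequently,
\begin{equation}\label{eq:step2}
t\inf_{n,\mathbf v}\re\tau(\mathbf v\bS\mathbf v^*\bS)=t\kappa^2-2\lambda_2^2(t-1)+2\inf\phi+O(\lambda_2^{-2}).
\end{equation}
Fix a rational $\lambda_2$ for which the error term is below $\frac18$, and then fix $\kappa$.

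\subsubsection{The skew part}
Number the nodes $1,\dots,t$, and identify $\mathbb C^{tr}$ with $\mathbb R^d$, $d=2tr$, so that complex conjugation is $\Om$. Let $\bA$ multiply block $a$ by the imaginary number $\mathrm ia$. Put $\Th=\bS+\lambda_3\bA$. Then $\bA^T=-\bA$, $\bA^T\bA\succeq\bI$, $\Th+\Th^T\succ0$ and $\Om\Th\Om=\Th^T$.

For a real symmetric contraction $\bJ$, the cross terms in $\tau(\bJ\Th\bJ\Th^T)$ cancel, and
\begin{gather*}
\tau(\bJ\Th\bJ\Th^T)=\tau(\bJ\bS\bJ\bS)+\lambda_3^2\big[\Delta''-\tau(\bA^T\bA)\big],\\
\Delta''=\tfrac12\|\bJ\bA+\bA\bJ\|_\tau^2+\tau\big((\bI-\bJ^2)\bA^T\bA\big).
\end{gather*}
Both terms of $\Delta''$ are nonnegative. For $\mathbf v$ as in the previous step, the map $\bJ_{\mathbf v}:z\mapsto\mathbf v\bar z$ is real symmetric and orthogonal. It has $\Delta''=0$ and
\[
\tau(\bJ_{\mathbf v}\bS\bJ_{\mathbf v}\bS)=\re\tau(\mathbf v\bS\mathbf v^*\bS).
\]

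Conversely, every $\bJ$ is within $O(\sqrt{\Delta''})$ of some $\bJ_{\mathbf v}$ in $\|\cdot\|_\tau$. Indeed, split each block $\bJ_{ab}$ into its complex-linear and conjugate-linear parts, which are orthogonal. The map $\bJ\mapsto\bJ\bA+\bA\bJ$ multiplies these parts by $\mathrm i(a+b)$ and $\mathrm i(a-b)$, respectively. Let $\bJ'$ keep only the conjugate-linear parts of the diagonal blocks. It is a symmetric contraction, and
\[
\|\bJ-\bJ'\|_\tau^2\le2\Delta'',\qquad 1-\|\bJ'\|_\tau^2=\tau(\bI-\bJ^2)+\|\bJ-\bJ'\|_\tau^2\le3\Delta''.
\]
We have $\bJ'z=\mathbf v'\bar z$ for a block diagonal, complex symmetric contraction $\mathbf v'$. Take its blockwise Takagi factorization $\mathbf v'=\mathbf W\mathbf D\mathbf W^T$, with $\mathbf W$ unitary and $\mathbf D$ diagonal, $0\preceq\mathbf D\preceq\bI$. Put $\mathbf v=\mathbf W\mathbf W^T$. Then $\|\mathbf v-\mathbf v'\|_\tau^2\le\tau(\bI-\mathbf D^2)\le3\Delta''$, as required.

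Since $\lambda_3^2\Delta''-O(\sqrt{\Delta''})\ge-O(\lambda_3^{-2})$, it follows that
\[
\psi(\Th)=-\lambda_3^2\,\tau(\bA^T\bA)+\inf_{n,\mathbf v}\re\tau(\mathbf v\bS\mathbf v^*\bS)+O(\lambda_3^{-2}).
\]
By \eqref{eq:step2}, the two cases for the infimum are separated by a known interval of length $1/(4t)$. Choose a rational $\lambda_3$ for which the error term is below $1/(16t)$. This yields $\psi_0<\psi_1$ and completes the proof.

\end{document}
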